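\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\diff}{\mathrm d}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\by}{\bm y}
\newcommand{\bY}{\bm Y}
\allowdisplaybreaks

\title{The optimal rate of convergence for weighted partial copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{weighted partial copula} characterizes the conditional independence of two variables given a covariate in $\R^d$. Bianchi, Elgui and Portier showed that it can be estimated at the uniform rate $r_n$ of the conditional margins, and conjectured that this rate can be improved. We determine the best possible rate, logarithmic factor included. For $s$-H\"older margins, where $r_n=(\log n/n)^{s/(2s+d)}$, and an arbitrary conditional copula, the minimax rate is $r_n/\log n$. If the partial derivatives of the copula are $\gamma$-H\"older in its arguments and $\gamma s$-H\"older in the covariate, with $\gamma\le1$, it is $n^{-1/2}+(r_n/\log n)^{1+\gamma}$. One estimator attains all these rates without knowing $\gamma$, and it is asymptotically Gaussian whenever the minimax rate is parametric. Under conditional independence, the associated Cram\'er--von Mises statistic is $O_{\PP}(n^{-1}+(r_n/\log n)^4)$, where the earlier bound was $O_{\PP}(n^{-1}+r_n^2)$.
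\end{abstract}

\section{Introduction}

Consider two real responses $Y_1,Y_2$ and a covariate $X\in\R^d$. When the conditional margins $F_j(\cdot|x)$ are continuous, the hypothesis $\mathcal H_0$ that $Y_1$ and $Y_2$ are independent given $X$ means that their conditional copula $C(\bu|x)$ equals $u_1u_2$. To test it, \citet{bep20} introduced the \textit{weighted partial copula}
\begin{equation}\label{eq:W}
W(\bu,t)=\E\big[\{C(\bu|X)-u_1u_2\}\,w(t-X)\big],\qquad \bu\in[0,1]^2,\ t\in\R^d .
\end{equation}
For a suitable weight $w$, such as a Gaussian kernel, $W$ vanishes exactly when $\mathcal H_0$ holds.

Their estimator $\hat W_n$ is built from the ranks of estimated values of $F_j(Y_j|X)$. Their main result, Theorem~3, states that
\begin{equation}\label{eq:old}
\sup_{\bu,t}|\hat W_n(\bu,t)-W(\bu,t)|=O_{\PP}(n^{-1/2}+r_n)
\end{equation}
when the margins are estimated uniformly at rate $r_n$. For margins that are Lipschitz in $x$, their analysis of nearest neighbors gives $r_n=(\log n/n)^{1/(d+2)}$. Since $W$ is an average over $X$, one may hope that the errors in the margins partly cancel. Remark~5 of the same paper conjectures that \eqref{eq:old} can be improved when the margins are nonparametric.

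We find how far the rate can be improved. Let the margins be $s$-H\"older in $x$, for some $s>0$, and put
\begin{equation}\label{eq:rate}
r_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+d)},\qquad
\varepsilon_n(\gamma)=n^{-1/2}+\Big(\frac{r_n}{\log n}\Big)^{1+\gamma}.
\end{equation}
The index $\gamma\in[0,1]$ measures the smoothness of the conditional copula, and $\gamma=0$ means that nothing is assumed about it. We construct a \textit{corrected} estimator whose uniform error is $O_{\PP}(\varepsilon_n(\gamma))$ for every $\gamma$. We then show that no estimator does better, even at a single point $(\bu,t)$. Under the assumptions of \citet{bep20}, therefore, the rate in \eqref{eq:old} can be divided by $\log n$ and by no more. Any $\gamma>0$ gives a polynomial gain, and the rate is parametric exactly when $\gamma s\ge d/2$.

The estimator replaces the indicator of $\{F_j(Y_j|X)\le u_j\}$ by a smooth function and estimates a Taylor expansion of that function around a pilot estimate. The error of the pilot is split over a sequence of spatial scales, and the degree of the expansion decreases as the scale becomes finer. This reduces the bias by a power of $\log n$. Additional terms, based on estimates of the derivatives of the unknown copula, remove the first-order effect of the remaining bias. Apart from continuity, no regularity of the margins in $y$ is needed, and the density of $X$ need not be smooth.

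\medskip
\noindent\textbf{Related literature.}
The case $w=1$ is the partial copula \citep{bergsma,gov15b}, for which \eqref{eq:old} goes back to \citet{gov15a}. \citet{ps18} obtained the parametric rate for $w=1$ and $d=1$, with margins having more than three derivatives in $(y,x)$ and a twice differentiable copula that does not depend on $x$. The journal version \citep{bep23} of \citet{bep20} adds a limit law for the test statistic under $\mathcal H_0$, subject to high-level conditions on the estimated margins. Other conditional independence tests with parametric scaling are studied by \citet{shah}, \citet{petersen} and \citet{song}. We know of no published minimax rate for \eqref{eq:W}.

Several of our tools come from functional estimation. Taylor expansions in which powers are replaced by products of independent estimates are used by \citet{kl23}. There, as in \citet{nemirovski}, the rate involves the error of a base estimator raised to the smoothness of a known functional. The derivative terms form an orthogonal score, which we cross-fit as in \citet{dml}; see \citet{escanciano} on debiasing functionals of conditional distributions. Telescoping over resolutions is familiar from multilevel Monte Carlo \citep{giles}. Logarithmic gains from approximations of growing degree, and lower bounds from priors with matching moments, are due to \citet{lns} and were developed by \citet{cailow} and \citet{hjm}. For the $L_1$ norm of a univariate signal, the estimators of \citet{lns} and \citet{hjm} use one spatial scale and have rate $(n\log n)^{-s/(2s+1)}$. The analogous rate $(n\log n)^{-s/(2s+d)}$ would miss our lower bound by a factor $(\log n)^{d/(2s+d)}$, which is why we use several scales.

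\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:def} describes the model and the estimator. Section~\ref{sec:results} contains the upper and lower bounds. All proofs are in the appendices.

\section{The corrected weighted partial copula}\label{sec:def}

\subsection{Set-up and definitions}

We observe $n$ independent copies $(X_i,Y_{i1},Y_{i2})$ of $(X,\bY)\sim P$, where $X\in[0,1]^d$. The conditional margins $F_j(\cdot|x)$ are continuous. Put $U_j=F_j(Y_j|X)$, so that $C(\cdot|x)$ is the distribution function of $(U_1,U_2)$ given $X=x$.

For $\alpha>0$, let $\mathcal C^\alpha(L)$ be the set of functions $g$ on $[0,1]^d$ such that, for every $x$, some polynomial $p_x$ of degree less than $\alpha$ satisfies $|g(x')-p_x(x')|\le L\|x'-x\|^\alpha$ for all $x'$. For $\alpha=1$ these are the $L$-Lipschitz functions. Fix $s>0$, $b\in(0,1]$ and $L\ge2$, and consider the following conditions, where $\gamma\in(0,1]$.

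\begin{enumerate}
\item[(B)] $X$ has a density with $b\le f_X\le 1/b$ on $[0,1]^d$.
\item[(L$_s$)] $F_j(y|\cdot)\in\mathcal C^s(L)$ for $j=1,2$ and all $y\in\R$.
\item[(C$_\gamma$)] Each $C(\cdot|x)$ is continuously differentiable on $[0,1]^2$. Its partial derivatives $a_j(\bu|x)=\partial C(\bu|x)/\partial u_j$ satisfy, for all $\bu,\bv,x$,
\[
|a_j(\bv|x)-a_j(\bu|x)|\le L\|\bv-\bu\|^\gamma,\qquad a_j(\bu|\cdot)\in\mathcal C^{\gamma s}(L).
\]
\end{enumerate}

Let $\mathcal P_0$ be the set of laws satisfying (B) and (L$_s$). For $s=1$ these are conditions (B) and (L) of \citet{bep20}. Let $\mathcal P_\gamma\subset\mathcal P_0$ consist of the laws that also satisfy (C$_\gamma$). A law in $\mathcal P_0$ for which $\mathcal H_0$ holds belongs to $\mathcal P_1$. With the convention $a_j=0$ when $\gamma=0$, define
\begin{equation}\label{eq:score}
\varphi_{\bu}(X,\bY)=\ind_{\{U_1\le u_1\}}\ind_{\{U_2\le u_2\}}-u_1u_2-\sum_{j=1}^2a_j(\bu|X)\big(\ind_{\{U_j\le u_j\}}-u_j\big).
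\end{equation}
Then $W(\bu,t)=\E[w(t-X)\varphi_{\bu}(X,\bY)]$. We estimate $\varphi_{\bu}$ on one half of the sample, called the training half, and average it over the other half.

\subsection{Local estimates}\label{sec:local}

The following form of local polynomial regression is convenient because it is an average of independent bounded terms. Let $M$ be the dimension of the space of polynomials on $\R^d$ of degree less than $s$. Fix disjoint closed cubes $Q_1,\dots,Q_M\subset(0,1)^d$ such that interpolation from this space is uniquely solvable at any nodes $(x_1,\dots,x_M)\in Q_1\times\dots\times Q_M$. Small cubes around one such set of nodes have this property. For a cube $A$, let $Q_i(A)$ be the image of $Q_i$ under the scaling and translation taking $[0,1]^d$ to $A$.

Suppose we are given a block of observations, a response with values in $[0,1]$, a partition $\mathcal A$ into equal cubes, and an integer $k$. For each $A\in\mathcal A$ and $m\le k$, take the $m$th observation whose covariate falls in $Q_i(A)$, for $i=1,\dots,M$, and interpolate these $M$ responses. On $A$, the \textit{local estimate with parameters $(\mathcal A,k)$} is the average of the $k$ polynomials so obtained. Successive groups of $k$ values of $m$ give further \textit{copies} of the estimate. For $s\le1$, each copy is a local average of $k$ responses.

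Write $r=r_n$ and $h=1/\lceil r^{-1/s}\rceil$. Then
\begin{equation}\label{eq:h}
2^{-s}r\le h^s\le r,\qquad 2^{-d}\log n\le nh^dr^2\le\log n .
\end{equation}
Let $\mathcal A_\ell$ be the partition of $[0,1]^d$ into cubes of side $2^{-\ell}h$. For constants $\kappa\in(0,1/2]$ and $c_0>0$, set
\begin{align*}
\delta&=\frac{r}{\kappa^2\log n}, & J&=\lceil(3/s)\log_2\log n\rceil,\\
D_\ell&=\lceil\kappa2^{-\ell s}\log n+3\log\log n\rceil, & k_\ell&=\lfloor c_02^{-\ell(d+1)}r^{-2}\rfloor,\qquad 0\le\ell\le J .
\end{align*}
Let $\Gamma=\{1/n,\dots,(n-1)/n\}^2$, and let $c_1\ge1$ be another constant. For each $j\in\{1,2\}$ we compute the following estimates.

\begin{enumerate}
\item The \textit{pilot} $\hat F_j(y|x)$ is the local estimate with response $\ind_{\{Y_j\le y\}}$ and parameters $(\mathcal A_0,\lfloor c_0r^{-2}\log n\rfloor)$. It uses a block of size $\lfloor n/20\rfloor$.
\item For $0\le\ell\le J$, we compute $2D_0$ copies $\hat F^{(i)}_{j,\ell}(y|x)$ of the local estimate with the same response and parameters $(\mathcal A_\ell,k_\ell)$. They use a block of size $\lfloor2^{-\ell}n/20\rfloor$.
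\item The estimates $\hat a_j(\bu|x)$, $\bu\in\Gamma$, use one more block of size $\lfloor n/20\rfloor$. For $j=1$, we retain only the observations with $|\hat F_1(Y_1|X)-u_1|\le2c_1r$, and compute the local estimate with response $\ind_{\{\hat F_2(Y_2|X)\le u_2\}}$ and parameters $(\mathcal A_0,\lceil1/r\rceil)$. For $j=2$ the indices are exchanged.
\end{enumerate}

All these blocks are disjoint. Their total size is at most $2n/5$, so they fit in the training half.

\begin{lemma}\label{lem:pilot}
There are $c_0$ and $c_1$, depending only on $(d,s,b,L)$, such that the following holds with probability tending to one, uniformly over $\mathcal P_0$. No block runs out of observations, and
\begin{equation}\label{eq:pilot}
\sup_{x,y}|\hat F_j(y|x)-F_j(y|x)|\le c_1r,\qquad j=1,2 .
\end{equation}
\end{lemma}

These two constants are fixed from now on.

\subsection{Correction of the indicators}

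Let $Z$ have density $f_Z(z)$ proportional to $\{\sin(z/4)/z\}^4$, and let $[z]_0^1$ be the point of $[0,1]$ closest to $z$. The map $\tau\mapsto\E[\tau+\delta Z]_0^1$ increases continuously and strictly from $0$ to $1$. For $u\in(0,1)$, let $\tau_u$ be the point where it equals $u$, and put
\[
V_u=[\tau_u+\delta Z]_0^1,\qquad \Phi_u(p)=\PP(\tau_u+\delta Z\ge p),\qquad \omega(z)=(1+|z|/r)^{-3}.
\]
The function $\Phi_u$ is a smooth version of $\ind_{\{\cdot\le u\}}$. Centering it at $\tau_u$ prevents a bias of order $\delta$ when $u$ is near $0$ or $1$.

\begin{lemma}\label{lem:Phi}
We have $\E V_u=u$ and $\E(V_u-u)^2\le\delta^2\E Z^2$, and $\Phi_u(p)=\PP(V_u\ge p)$ for $p\in(0,1]$. If $\delta\le r$, $v\in[0,1]$ and $|p-v|\le Kr$, then
\[
|\Phi_u(p)-\ind_{\{v\le u\}}|\le K'\omega(v-u),\qquad
\sup_{m\ge1}\delta^m|\Phi_u^{(m)}(p)|\le K'\omega(v-u),
\]
where $K'$ depends only on $K$.
\end{lemma}

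For $1\le i\le D_\ell$, define the increments
\[
\hat\Delta^{(i)}_{j,0}=\hat F^{(i)}_{j,0}-\hat F_j,\qquad
\hat\Delta^{(i)}_{j,\ell}=\hat F^{(i)}_{j,\ell}-\hat F^{(D_0+i)}_{j,\ell-1}\quad(1\le\ell\le J).
\]
No copy is used twice. The \textit{corrected indicator} is
\begin{equation}\label{eq:psi}
\psi_{j,u}(y|x)=\sum_{m_0=0}^{D_0}\cdots\sum_{m_J=0}^{D_J}
\Phi_u^{(m_0+\dots+m_J)}\big(\hat F_j(y|x)\big)
\prod_{\ell=0}^J\frac1{m_\ell!}\prod_{i=1}^{m_\ell}\hat\Delta^{(i)}_{j,\ell}(y|x).
\end{equation}

\begin{remark}
At finer scales the increments have smaller means and larger variances. Their small means allow the expansion to stop at a lower degree. The logarithm of the resulting inflation of the noise is of order $\kappa\log n+\sum_\ell\ell D_\ell=O(\kappa\log n)$. The inflation is thus a small power of $n$, which averaging over the covariate absorbs. To evaluate \eqref{eq:psi}, one groups the terms by $m_0+\dots+m_J$. This amounts to multiplying $J+1$ univariate polynomials of total degree $O(\log n)$.
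\end{remark}

\subsection{The estimator and the test statistic}

For $\bu\in\Gamma$, and with $\psi_j=\psi_{j,u_j}(y_j|x)$, we estimate \eqref{eq:score} by
\[
\hat\varphi_{\bu}(x,\by)=\psi_1\psi_2-u_1u_2-\sum_{j=1}^2\hat a_j(\bu|x)(\psi_j-u_j).
\]
Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\hat\varphi^{(-i)}_{\bu}$ be trained on the half that does not contain observation $i$. The corrected estimator and its Cram\'er--von Mises statistic are
\[
\tilde W_n(\bu,t)=\frac1n\sum_{i=1}^nw(t-X_i)\,\hat\varphi^{(-i)}_{[\bu]}(X_i,\bY_i),\qquad
\tilde T_n=\int_{[0,1]^2\times\R^d}\tilde W_n(\bu,t)^2\,\diff\bu\,\diff t,
\]
where $[\bu]$ is a point of $\Gamma$ closest to $\bu$. We set $\tilde W_n=0$ if one of the local estimates cannot be computed. Nothing in the construction involves $\gamma$.

\section{Main results}\label{sec:results}

\subsection{Rates for the corrected process and the test statistic}

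We say that $Z_n=O_{\PP}(\varepsilon_n)$ uniformly over $\mathcal P$ if $\limsup_n\sup_{P\in\mathcal P}\PP(|Z_n|>K\varepsilon_n)\to0$ as $K\to\infty$. Outer probability is used where needed. In the next two theorems $\kappa$ is any fixed number in $(0,\kappa_0]$, where $\kappa_0>0$ depends only on $(d,s,b,L)$ and is chosen in Appendix~\ref{app:upper}. The rate $\varepsilon_n(\gamma)$ is given in \eqref{eq:rate}.

\begin{theorem}\label{th:upper}
Let $w=\tilde w(\|\cdot\|)$ with $\tilde w$ of bounded variation on $[0,\infty)$. For every $\gamma\in[0,1]$, uniformly over $\mathcal P_\gamma$,
\[
\sup_{\bu\in[0,1]^2,\ t\in\R^d}|\tilde W_n(\bu,t)-W(\bu,t)|
=O_{\PP}\Big(n^{-1/2}+\Big(\frac{r_n}{\log n}\Big)^{1+\gamma}\Big).
\]
If $\gamma s\ge d/2$, then for each $P\in\mathcal P_\gamma$ the process $\sqrt n(\tilde W_n-W)$ converges weakly in $\ell^\infty([0,1]^2\times\R^d)$. The limit is centered Gaussian, with the covariance of the process $w(t-X)\varphi_{\bu}(X,\bY)$.
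\end{theorem}

\begin{remark}
The condition on $w$ is the one under which \eqref{eq:old} was proved. For Lipschitz margins the rates compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Conditional copula & Uniform error\\
\midrule
\citet{bep20} & arbitrary & $n^{-1/(d+2)}(\log n)^{1/(d+2)}$\\
Theorem~\ref{th:upper} & arbitrary & $n^{-1/(d+2)}(\log n)^{-(d+1)/(d+2)}$\\
Theorem~\ref{th:upper}, $d\le2$ & (C$_1$) & $n^{-1/2}$\\
Theorem~\ref{th:upper}, $d\ge3$ & (C$_1$) & $n^{-2/(d+2)}(\log n)^{-2(d+1)/(d+2)}$\\
\bottomrule
\end{tabular}
\end{center}
Even for $\gamma=0$, our rate is faster than $n^{-s/(2s+d)}$, the optimal rate for an $s$-H\"older regression function in integrated loss \citep{stone}.
\end{remark}

\begin{remark}
The proof uses the pilot only through \eqref{eq:pilot} and its independence from the other blocks. For $s=1$ it can therefore be a nearest neighbor estimate; see \citet[Theorem~5]{bep20} and, for non-asymptotic bounds, \citet{portier21}.
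\end{remark}

\begin{remark}
Many copulas, including the Gaussian ones, are smooth only inside the unit square. If (C$_\gamma$) holds on $[\epsilon,1-\epsilon]^2$, Theorem~\ref{th:upper} remains true for $\bu\in[2\epsilon,1-2\epsilon]^2$. Indeed, the proof uses only the regularity of $a_j$ at the points $\bu$ considered and the inequalities \eqref{eq:copula} centered at these points. With a larger constant, those inequalities are trivial for $\bv$ bounded away from $\bu$.
\end{remark}

For the test statistic, square integrability of $w$ is enough. Write $\|\cdot\|_{L_2}$ for the norm of $L_2([0,1]^2\times\R^d)$.

\begin{theorem}\label{th:stat}
Let $w\in L_2(\R^d)$. For every $\gamma\in[0,1]$, $\|\tilde W_n-W\|_{L_2}=O_{\PP}(\varepsilon_n(\gamma))$ uniformly over $\mathcal P_\gamma$. In particular, uniformly over the laws in $\mathcal P_0$ that satisfy $\mathcal H_0$,
\[
\tilde T_n=O_{\PP}\big(n^{-1}+(r_n/\log n)^4\big).
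\]
If $s\ge d/2$, then for each such law $n\tilde T_n$ converges in distribution to $\|\mathbb G\|_{L_2}^2$. Here $\mathbb G$ is centered Gaussian with covariance $\E[w(t-X)w(t'-X)]\prod_{j=1}^2(u_j\wedge u_j'-u_ju_j')$.
\end{theorem}

\begin{remark}
Theorem~4 of \citet{bep20} gives $O_{\PP}(n^{-1}+r_n^2)$ for their statistic under $\mathcal H_0$. Separation from fixed alternatives is preserved, since $\tilde T_n\to\|W\|_{L_2}^2$ in probability throughout $\mathcal P_0$. By their Lemma~1, this limit is positive when $\mathcal H_0$ fails, provided $w$ is also integrable and its Fourier transform is nonzero almost everywhere.
\end{remark}

\subsection{Optimality of the rate}

The rate of Theorem~\ref{th:upper} cannot be improved for any $d$, $s$, $\gamma$ or nontrivial weight. Put $\bu_0=(1/2,1/2)$.

\begin{theorem}\label{th:lower}
Let $w$ be as in Theorem~\ref{th:upper} and not almost everywhere zero, and let $\gamma\in[0,1]$. There are $t_0\in\R^d$ and $c_*>0$ such that
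\[
\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{P\in\mathcal P_\gamma}
\PP\big(|\hat\theta_n-W(\bu_0,t_0)|\ge c_*\,\varepsilon_n(\gamma)\big)\ge\frac13,
\]
where the infimum is over all estimators. This remains true if $X$ is known to be uniform and $(X,\bY)$ is known to have a density on $[0,1]^{d+2}$ with values in $[1/2,3/2]$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:lower} applies to $\hat W_n$ with any choice of marginal estimates. A gain larger than $\log n$ in \eqref{eq:old}, uniformly over the model, thus requires further assumptions. Knowing the law of $X$ is not enough, and neither is a bounded copula density.
\end{remark}

\section*{Conclusion}

The minimax rate for the weighted partial copula over $\mathcal P_\gamma$ is $n^{-1/2}+(r_n/\log n)^{1+\gamma}$, in every dimension and for every smoothness of the margins. The upper bound concerns a corrected estimator, and we do not claim it for the original rank-based estimator. The construction uses the values of $(s,b,L)$, and its constants were chosen for the asymptotic analysis. The lower bound concerns estimation, so it does not exclude smaller statistics under $\mathcal H_0$ alone.

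\appendix

\section{Proofs of the lemmas of Section~\ref{sec:def}}

\paragraph{Conventions.}
The symbol $\lesssim$ hides constants that may depend on $(d,s,b,L,\gamma,w)$ and on a moment order $q\ge2$. They never depend on $\kappa$, on $n$, on $P$, or on the point at which a function is evaluated. All inequalities are asserted for $n$ beyond a threshold that may also depend on $\kappa$. In particular $\delta\le r$, $D_0\le\log n$ and $k_J\ge1$.

We extend each block to an infinite i.i.d.\ sequence, independently across blocks, and compute the local estimates from the extended blocks. This changes nothing unless an original block runs out, an event that we bound in the proof of Lemma~\ref{lem:pilot}. The subsequences of an i.i.d.\ sequence that fall in disjoint sets of positive probability are independent, and each is i.i.d.\ from the corresponding conditional law. Hence the copies of a local estimate are i.i.d., and their restrictions to different cubes are independent.

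\paragraph{Auxiliary results.}
For independent centered variables and $q\ge2$, we use the Marcinkiewicz--Zygmund and Rosenthal inequalities in the form
\begin{equation}\label{eq:moments}
\Big\|\sum_iZ_i\Big\|_q^2\lesssim\sum_i\|Z_i\|_q^2,\qquad
\E\Big|\sum_iZ_i\Big|^q\lesssim\Big(\sum_i\E Z_i^2\Big)^{q/2}+\sum_i\E|Z_i|^q .
\end{equation}
A uniformly bounded class of functions is of \textit{VC type} if its $\epsilon$-covering numbers in $L_2(\mu)$ are at most $(K/\epsilon)^K$, for some $K$, all $\epsilon\in(0,1)$ and all probability measures $\mu$. This property is preserved by sums and products. A suitably measurable class of VC type is Donsker, and the expected supremum of its centered empirical means over $k$ observations is at most a constant times $k^{-1/2}$. The constant depends only on $K$ and the uniform bound \citep[Theorems~2.5.2 and~2.14.1]{vdvw}.

\begin{fact}\label{fact:local}
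A local estimate $\hat g$ with cubes of side $h'$ and parameter $k$ satisfies $|\hat g(x)|\lesssim1$ and $\|\hat g(x)-\E\hat g(x)\|_q\lesssim k^{-1/2}$. Suppose that the regression function of the response is uniformly within $\eta$ of some $g\in\mathcal C^\alpha(L)$, where $0<\alpha\le s$. Then $|\E\hat g(x)-g(x)|\lesssim(h')^\alpha+\eta$.
\end{fact}

\begin{proof}
By compactness of $Q_1\times\dots\times Q_M$, the Lagrange polynomials $\pi_1,\dots,\pi_M$ of the nodes have bounded coefficients in the rescaled coordinates of the cube. Thus $\hat g(x)$ is an average of $k$ i.i.d.\ bounded variables, and \eqref{eq:moments} applies. Given the nodes, the mean of one such variable is within a constant times $\eta$ of $\sum_i\pi_i(x)g(x_i)$. Finally, $\sum_i\pi_i(x)p_x(x_i)=p_x(x)=g(x)$ and $|g(x_i)-p_x(x_i)|\lesssim(h')^\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}

By (B) and \eqref{eq:h}, the expected number of observations of the level-$\ell$ block in $Q_i(A)$, $A\in\mathcal A_\ell$, is at least $c\,2^{-\ell(d+1)}r^{-2}\log n$ for some $c>0$. The number needed is $2D_0k_\ell\le2c_02^{-\ell(d+1)}r^{-2}\log n$. With $c_0=c/4$, this is at most half the expected number. The same holds for the pilot blocks. Since $2^J$ is bounded by a power of $\log n$, all these expectations exceed a positive power of $n$. Chernoff's inequality and a union bound over polynomially many cubes show that, with probability tending to one, none of these blocks runs out.

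The pilot has bias $\lesssim h^s\le r$ by Fact~\ref{fact:local}. On a given cube, each of its rescaled coefficients is a sum of $M$ averages of the form $k^{-1}\sum_{m\le k}B_m\ind_{\{Y_m'\le y\}}$. Here $k=\lfloor c_0r^{-2}\log n\rfloor$, the pairs $(B_m,Y'_m)$ are i.i.d., and $|B_m|\lesssim1$. These averages are indexed by a class of VC type, so their largest deviation over $y$ has expectation $\lesssim k^{-1/2}$. By the bounded differences inequality, this deviation is $\lesssim(\log n/k)^{1/2}\lesssim r$ with probability at least $1-n^{-2}$. A union bound over the $h^{-d}\lesssim n$ cubes gives \eqref{eq:pilot} for a suitable $c_1\ge1$.

Now fix pilots satisfying \eqref{eq:pilot}. An observation with $|U_j-u_j|\le c_1r$ is retained for $\hat a_j(\bu|\cdot)$, and this event has probability at least $r$ given $X$. The expected number of retained observations in $Q_i(A)$ is therefore $\gtrsim nh^dr\gtrsim r^{-1}\log n$, while $\lceil1/r\rceil$ are needed. Chernoff's inequality and a union bound over the cubes and over $\Gamma$ complete the proof. \qed

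\subsection{Proof of Lemma~\ref{lem:Phi}}

The first assertions follow from the definitions and from the $1$-Lipschitz property of $z\mapsto[z]_0^1$. Write
\[
\sigma(z)=\frac{\sin(z/4)}{z/4}=2\int_{-1/4}^{1/4}e^{\mathrm i\lambda z}\,\diff\lambda .
\]
Differentiating under the integral and integrating once by parts gives $|\sigma^{(m)}(z)|\le4^{-m}\min(1,8/|z|)$ for all $m\ge0$. Leibniz's formula for $\sigma^4$ then yields
\begin{equation}\label{eq:fZ}
\sup_{m\ge0}|f_Z^{(m)}(z)|\lesssim(1+|z|)^{-4}.
\end{equation}
For $m\ge1$ we have $\delta^m|\Phi_u^{(m)}(p)|=|f_Z^{(m-1)}((p-\tau_u)/\delta)|$. If $|v-u|\le2(K+\E|Z|)r$, then $\omega(v-u)$ is bounded below and both bounds follow.

Suppose that $|v-u|>2(K+\E|Z|)r$. Since $|[\tau_u]_0^1-u|\le\delta\,\E|Z|$, the difference $v-[\tau_u]_0^1$ has the sign of $v-u$. As $v\in[0,1]$, the difference $v-\tau_u$ has the same sign as $v-[\tau_u]_0^1$ and at least the same modulus. Consequently $p-\tau_u$ has the sign of $v-u$, and $|p-\tau_u|\ge|v-u|/2$. The bound on the derivatives now follows from \eqref{eq:fZ}. Moreover,
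\[
|\Phi_u(p)-\ind_{\{v\le u\}}|\le\PP\big(|Z|\ge|v-u|/(2\delta)\big)\lesssim(r/|v-u|)^3,
\]
which gives the other bound. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\paragraph{Notation.}
The two halves are treated separately. Label the evaluation half $1,\dots,N$. By Lemma~\ref{lem:pilot}, (B) and Chernoff's inequality, with probability tending to one uniformly over $\mathcal P_0$, the pilots satisfy \eqref{eq:pilot} and
\begin{equation}\label{eq:counts}
\max_{A\in\mathcal A_0}\#\{i\le N:X_i\in A\}\le2Nh^d/b .
\end{equation}
We condition on the pilots and on $X_1,\dots,X_N$, and assume these two properties. Up to \eqref{eq:sup}, $\E$ and $\|\cdot\|_q$ refer to the conditional law. Under this law, for fixed $\bu\in\Gamma$, the four random functions $\psi_1,\psi_2,\hat a_1,\hat a_2$ are independent. Their restrictions to different cubes of $\mathcal A_0$ are independent as well.

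We write $P_x$ for integration over $\bY$ given $X=x$, with the training data held fixed. Put
\[
I_j=\ind_{\{U_j\le u_j\}},\qquad\Phi_j=\Phi_{u_j}(U_j),\qquad\omega_j=\omega(U_j-u_j).
\]
Given $X=x$, each of $Y_j$ and $U_j$ is almost surely a function of the other. Let $\dot C_1(\bv|x)=\PP(U_2\le v_2\mid U_1=v_1,X=x)$ for $v_2\in\R$, and define $\dot C_2$ symmetrically. When $\gamma>0$ we use the version $\dot C_1(\bv|x)=a_1(v_1,[v_2]_0^1\,|\,x)$. Then
\begin{equation}\label{eq:copula}
\begin{gathered}
|\dot C_j(\bv|x)-a_j(\bu|x)|\lesssim\|\bv-\bu\|^\gamma,\\
\Big|C(\bv|x)-C(\bu|x)-\sum_ja_j(\bu|x)(v_j-u_j)\Big|\lesssim\|\bv-\bu\|^{1+\gamma}\quad(\bv\in[0,1]^2).
\end{gathered}
\end{equation}
These inequalities also hold for $\gamma=0$, with $a_j=0$ and $0^0=1$, because $0\le\dot C_j\le1$ and every copula is Lipschitz.

\paragraph{Preliminary results.}

\begin{fact}\label{fact:psi}
There are $\kappa_1>0$, depending only on $(d,s,b,L)$, and $K_q$, depending only on $(d,s,b,L,q)$, with the following property. Let $\kappa\le\kappa_1$ and $\Lambda=n^{K_q\kappa}$. For all $u\in(0,1)$, $x$ and $y$, with $v=F_j(y|x)$,
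\[
|\E\psi_{j,u}(y|x)-\Phi_u(v)|\lesssim\frac{\omega(v-u)}{(\log n)^2},\qquad
\|\psi_{j,u}(y|x)-\ind_{\{v\le u\}}\|_q\lesssim\Lambda\,\omega(v-u).
\]
\end{fact}

\begin{proof}
Put $p=\hat F_j(y|x)$ and $\Delta_\ell=\E\hat\Delta^{(1)}_{j,\ell}(y|x)$. The sum $p+\sum_\ell\Delta_\ell$ telescopes to $\E\hat F^{(1)}_{j,J}(y|x)$. Fact~\ref{fact:local}, \eqref{eq:pilot} and $k_\ell^{-1/2}\lesssim2^{\ell d}r$ give
\begin{equation}\label{eq:Delta}
|\Delta_\ell|\le c_22^{-\ell s}r,\qquad
\Big|p+\sum_\ell\Delta_\ell-v\Big|\lesssim\frac r{(\log n)^3},\qquad
\|\hat\Delta^{(i)}_{j,\ell}(y|x)\|_q\lesssim2^{\ell d}r,
\end{equation}
where $c_2$ depends only on $(d,s,b,L)$. Every point $p+\sum_\ell\vartheta_\ell\Delta_\ell$ with $\vartheta_\ell\in[0,1]$ is thus within a constant times $r$ of $v$. Lemma~\ref{lem:Phi} applies at all such points.

Consider the commuting operators $\mathsf S_\ell f=f(\cdot+\Delta_\ell)$ and
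\[
\mathsf T_\ell f=\sum_{m=0}^{D_\ell}\frac{\Delta_\ell^m}{m!}f^{(m)},\qquad
\mathsf R_\ell f=\frac{\Delta_\ell^{D_\ell+1}}{D_\ell!}\int_0^1(1-\vartheta)^{D_\ell}f^{(D_\ell+1)}(\cdot+\vartheta\Delta_\ell)\,\diff\vartheta .
\]
Taylor's formula says that $\mathsf T_\ell=\mathsf S_\ell-\mathsf R_\ell$. Since the increments in \eqref{eq:psi} are independent, $\E\psi_{j,u}(y|x)=(\mathsf T_0\cdots\mathsf T_J\Phi_u)(p)$. We expand this product.

The term without any $\mathsf R_\ell$ is $\Phi_u(p+\sum_\ell\Delta_\ell)$. By \eqref{eq:Delta} and Lemma~\ref{lem:Phi}, its distance to $\Phi_u(v)$ is
\[
\lesssim\delta^{-1}r(\log n)^{-3}\omega(v-u)\le(\log n)^{-2}\omega(v-u).
\]
Consider next the term containing $\mathsf R_\ell$ exactly for $\ell$ in a nonempty set $I$. It involves one derivative of $\Phi_u$, of order $\sum_{\ell\in I}(D_\ell+1)$. By Lemma~\ref{lem:Phi}, its modulus is at most $K'\omega(v-u)\prod_{\ell\in I}\epsilon_\ell$, where
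\[
\epsilon_\ell=\frac{(|\Delta_\ell|/\delta)^{D_\ell+1}}{(D_\ell+1)!}.
\]
We have $|\Delta_\ell|/\delta\le c_2\kappa D_\ell$. Take $\kappa_1=\min\{1/2,e^{-2}/c_2\}$. The inequality $m!\ge(m/e)^m$ gives $\epsilon_\ell\le e^{-D_\ell}\le(\log n)^{-3}$. The sum over $I$ of the products is $\prod_\ell(1+\epsilon_\ell)-1\lesssim(J+1)(\log n)^{-3}\lesssim(\log n)^{-2}$. This proves the first bound.

For the second bound, the $L_q$ norm of a product of independent variables is the product of their norms. Lemma~\ref{lem:Phi} and \eqref{eq:Delta} therefore give
\[
\|\psi_{j,u}(y|x)-\ind_{\{v\le u\}}\|_q\lesssim\omega(v-u)\prod_{\ell=0}^J\sum_{m=0}^{D_\ell}\frac{z_\ell^m}{m!},\qquad z_\ell\lesssim2^{\ell d}\kappa^2\log n .
\]
For $\lambda\ge1$ we have $\sum_{m\le D}z^m/m!\le\lambda^De^{z/\lambda}$. We use $\lambda=2^{\ell(d+1)}$ at level $\ell$. The logarithm of the product is then
\[
\lesssim\sum_{\ell=0}^J\big(\ell D_\ell+2^{-\ell}\kappa^2\log n\big)
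\lesssim\kappa\log n\Big(1+\sum_{\ell\ge0}\ell2^{-\ell s}\Big)+(\log\log n)^3\lesssim\kappa\log n .\qedhere
\]
\end{proof}

\begin{fact}\label{fact:a}
We have $|\hat a_j(\bu|x)|\lesssim1$, and
\[
|\E\hat a_j(\bu|x)-a_j(\bu|x)|\lesssim r^\gamma,\qquad\|\hat a_j(\bu|x)-a_j(\bu|x)\|_q\lesssim r^{\gamma/2}.
\]
\end{fact}

\begin{proof}
Boundedness follows from Fact~\ref{fact:local}, and settles the case $\gamma=0$. Let $\gamma>0$ and $j=1$. Whether an observation is retained depends only on $(X,Y_1)$, and a retained observation has $|U_1-u_1|\le3c_1r$. By \eqref{eq:pilot}, the mean of its response given $(X,Y_1)$ lies between $\dot C_1(U_1,u_2-c_1r|X)$ and $\dot C_1(U_1,u_2+c_1r|X)$. By \eqref{eq:copula}, the regression function among retained observations is thus within a constant times $r^\gamma$ of $a_1(\bu|\cdot)\in\mathcal C^{\gamma s}(L)$. Fact~\ref{fact:local} gives a bias $\lesssim h^{\gamma s}+r^\gamma\lesssim r^\gamma$ and a centered $L_q$ norm $\lesssim r^{1/2}\le r^{\gamma/2}$.
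\end{proof}

\begin{fact}\label{fact:int}
For every $x$ we have $P_x\Phi_j=u_j$ and $|P_x[\Phi_1\Phi_2]-C(\bu|x)|\lesssim\delta^{1+\gamma}$. Moreover,
\[
P_x\omega_j\lesssim r,\qquad P_x\big[\omega_j|U_j-u_j|^\gamma\big]\lesssim r^{1+\gamma},\qquad P_x[\omega_1\omega_2]\lesssim r^{1+\gamma}.
\]
\end{fact}

\begin{proof}
Let $V_1,V_2$ be independent, with the laws of $V_{u_1},V_{u_2}$. By Lemma~\ref{lem:Phi}, $P_x\Phi_j=\E V_j=u_j$ and $P_x[\Phi_1\Phi_2]=\E\,C(V_1,V_2|x)$. The linear term in \eqref{eq:copula} has mean zero at $\bv=(V_1,V_2)$, and $\E\|(V_1,V_2)-\bu\|^{1+\gamma}\lesssim\delta^{1+\gamma}$. This proves the first two assertions.

The next two follow by integration, because $U_j$ is uniform given $X=x$. For the last one, \eqref{eq:copula} gives $P_x(|U_2-u_2|<z\mid Y_1)\lesssim|U_1-u_1|^\gamma+z^\gamma$. Hence
\[
P_x[\omega_2\mid Y_1]=\int_0^\infty P_x(|U_2-u_2|<z\mid Y_1)\,|\omega'(z)|\,\diff z\lesssim|U_1-u_1|^\gamma+r^\gamma .
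\]
It remains to multiply by $\omega_1$ and integrate.
\end{proof}

\begin{fact}\label{fact:xi}
Let $\xi=\hat\varphi_{\bu}-\varphi_{\bu}$ and $\beta(x)=P_x\xi$. For all $x$ and $\by$, with $\omega_j$ evaluated at $(x,\by)$,
\[
|\E\beta(x)|\lesssim\delta^{1+\gamma},\qquad
\|\beta(x)\|_q\lesssim\Lambda^2r^{1+\gamma/2},\qquad
\|\xi(x,\by)\|_q\lesssim\Lambda^2(\omega_1+\omega_2+r^{\gamma/2}).
\]
\end{fact}

\begin{proof}
Write $\E\psi_j=\Phi_j+\rho_j$ and $\bar a_j=\E\hat a_j$. By Fact~\ref{fact:psi}, $\rho_j$ is a function of $(x,y_j)$ with $|\rho_j|\lesssim(\log n)^{-2}\omega_j$. Independence and $P_x\Phi_j=u_j$ give
\[
\E\beta(x)=\{P_x[\Phi_1\Phi_2]-C(\bu|x)\}+P_x[\rho_1(\Phi_2-\bar a_1)]+P_x[\rho_2(\Phi_1-\bar a_2)]+P_x[\rho_1\rho_2].
\]
The conditional mean $P_x[\Phi_2\mid Y_1]$ is the average of $\dot C_1(U_1,\cdot\,|x)$ under the law of $V_{u_2}$. By \eqref{eq:copula} and Fact~\ref{fact:a},
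\[
|P_x[\Phi_2\mid Y_1]-\bar a_1|\lesssim|U_1-u_1|^\gamma+r^\gamma ,
\]
and the same holds with the indices exchanged. By Fact~\ref{fact:int}, the first term of $\E\beta(x)$ has modulus $\lesssim\delta^{1+\gamma}$. Each of the other three has modulus $\lesssim r^{1+\gamma}(\log n)^{-2}\le\delta^{1+\gamma}$.

Next, with $e_j=\psi_j-I_j$,
\[
\xi=e_1(I_2-\hat a_1)+e_2(I_1-\hat a_2)+e_1e_2-\sum_j(\hat a_j-a_j)(I_j-u_j).
\]
The bound on $\|\xi\|_q$ follows from Facts~\ref{fact:psi} and~\ref{fact:a} and independence. Under $P_x$ the last sum vanishes, and $I_2$ can be replaced in the first term by $\dot C_1(U_1,u_2|x)$. Minkowski's integral inequality, independence and Fact~\ref{fact:int} give
\begin{gather*}
\|P_x[e_1(I_2-\hat a_1)]\|_q\lesssim\Lambda\,P_x\big[\omega_1(|U_1-u_1|^\gamma+r^{\gamma/2})\big]\lesssim\Lambda r^{1+\gamma/2},\\
\|P_x[e_1e_2]\|_q\lesssim\Lambda^2P_x[\omega_1\omega_2]\lesssim\Lambda^2r^{1+\gamma}.
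\end{gather*}
The term containing $e_2(I_1-\hat a_2)$ is handled like the first.
\end{proof}

\begin{fact}\label{fact:sum}
For a fixed $z\in\R^N$, let $R(\bu,z)=N^{-1}\sum_{i\le N}z_i\,\xi(X_i,\bY_i)$ and $|z|_q=(N^{-1}\sum_i|z_i|^q)^{1/q}$. For $q\ge2$,
\[
|\E R(\bu,z)|\lesssim|z|_q\,\delta^{1+\gamma},\qquad
\|R(\bu,z)-\E R(\bu,z)\|_q\lesssim|z|_q\,\Lambda^2r^{\gamma/2}\sqrt{\frac{\log n}n}.
\]
\end{fact}

\begin{proof}
The first bound follows from Fact~\ref{fact:xi}. Write $R-\E R=R'+R''$, where
\[
R'=\frac1N\sum_iz_i\{\beta(X_i)-\E\beta(X_i)\},\qquad R''=\frac1N\sum_iz_i\{\xi(X_i,\bY_i)-\beta(X_i)\}.
\]
The contributions of the cubes of $\mathcal A_0$ to $R'$ are independent and centered. By \eqref{eq:moments}, Fact~\ref{fact:xi}, the Cauchy--Schwarz inequality, \eqref{eq:counts} and \eqref{eq:h},
\[
\|R'\|_q^2\lesssim\Lambda^4r^{2+\gamma}\sum_{A\in\mathcal A_0}\Big(\frac1N\sum_{i:X_i\in A}|z_i|\Big)^2
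\lesssim\Lambda^4r^{2+\gamma}h^d|z|_2^2\le\Lambda^4r^\gamma\frac{\log n}n|z|_q^2 .
\]
Given the training data, the terms of $R''$ are independent and centered. Apply Rosenthal's inequality conditionally, and then Minkowski's inequality in $L_{q/2}$. This gives
\[
N\|R''\|_q\lesssim\Big(\sum_iz_i^2P_{X_i}\|\xi\|_q^2\Big)^{1/2}+\Big(\sum_i|z_i|^qP_{X_i}\|\xi\|_q^q\Big)^{1/q},
\]
where $\|\xi\|_q$ is computed at fixed $(x,\by)$. Since $\omega_j\le1$, Facts~\ref{fact:int} and~\ref{fact:xi} give $P_x\|\xi\|_q^m\lesssim\Lambda^{2m}r^\gamma$ for $m\in\{2,q\}$. Therefore $N\|R''\|_q\lesssim\Lambda^2|z|_q\{(Nr^\gamma)^{1/2}+(Nr^\gamma)^{1/q}\}$. The result follows because $Nr^\gamma\ge1$.
\end{proof}

\paragraph{End of the proof.}
Closed balls of $\R^d$ have VC dimension $d+1$. By Sauer's lemma, the set $\mathcal Z$ of vectors $(\ind_B(X_i))_{i\le N}$, with $B$ a closed ball, has at most $n^{d+1}$ elements. Let $z(t)=(w(t-X_i))_{i\le N}$. Order the distinct distances $\|t-X_i\|$ and sum by parts. This writes $z(t)$ as a linear combination of elements of $\mathcal Z$. The absolute values of the coefficients sum to at most $\sup|\tilde w|$ plus the total variation of $\tilde w$.

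The expected maximum of $m$ nonnegative variables is at most $m^{1/q}$ times their largest $L_q$ norm. Since $|\Gamma\times\mathcal Z|\le n^{d+3}$, Fact~\ref{fact:sum} gives
\begin{equation}\label{eq:sup}
\E\sup_{\bu\in\Gamma,\,t}|R(\bu,z(t))|\lesssim\delta^{1+\gamma}+n^{(d+3)/q+2K_q\kappa}\,r^{\gamma/2}\sqrt{\frac{\log n}n}.
\end{equation}
Let $\gamma_0=\min\{1,d/(4s)\}$. Choose $q$, and then $\kappa_0\le\kappa_1$, so that
\[
\frac{d+3}q+2\max(K_2,K_q)\kappa_0<\frac{\gamma_0}4\cdot\frac s{2s+d}.
\]
These choices depend only on $(d,s,b,L)$. The last term of \eqref{eq:sup} is now at most $n^{-1/2}r^{\gamma/2-\gamma_0/4}$. If $\gamma\ge\gamma_0$, this is at most $n^{-1/2}r^{\gamma_0/4}$. If $\gamma<\gamma_0$, we use $n^{-1/2}\le r^{1+d/(2s)}\le r^{1+2\gamma_0}$ to bound it by $r^{1+\gamma+3\gamma_0/4}\lesssim\delta^{1+\gamma}$.

Let $P_n$ be the empirical measure of the whole sample and $w_t=w(t-\cdot)$. Apply Markov's inequality, remove the conditioning, and add the two halves. We obtain, uniformly over $\mathcal P_\gamma$,
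\begin{equation}\label{eq:expansion}
\sup_{\bu,t}\big|\tilde W_n(\bu,t)-P_n(w_t\varphi_{[\bu]})\big|=O_{\PP}\big(\delta^{1+\gamma}+n^{-1/2}r^{\gamma_0/4}\big).
\end{equation}

The class $\{w_t\}$ is of VC type \citep[Lemma~22]{nolan}, and so are the classes of indicators in \eqref{eq:score}. The class $\{a_j(\bu|\cdot):\bu\in[0,1]^2\}$ is of VC type too: it is zero if $\gamma=0$, and H\"older in $\bu$ for the supremum norm otherwise. Hence $\{w_t\varphi_{\bu}\}$ is of VC type, with constants that are uniform over $\mathcal P_\gamma$. It follows that $\sup_{\bu,t}|(P_n-P)(w_t\varphi_{\bu})|=O_{\PP}(n^{-1/2})$ uniformly. Also $P(w_t\varphi_{[\bu]})=W([\bu],t)$, and $|W([\bu],t)-W(\bu,t)|\lesssim1/n$. Since $\delta=\kappa^{-2}r_n/\log n$, the stated rate follows.

If $\gamma s\ge d/2$, then $r^{1+\gamma}\le(\log n/n)^{1/2}$, so the right side of \eqref{eq:expansion} is $o_{\PP}(n^{-1/2})$. The class $\{w_t\varphi_{\bu}\}$ is Donsker, and $\sup_{\bu}P(\varphi_{[\bu]}-\varphi_{\bu})^2\to0$. Asymptotic equicontinuity gives
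\[
\sup_{\bu,t}\big|\tilde W_n(\bu,t)-W(\bu,t)-(P_n-P)(w_t\varphi_{\bu})\big|=o_{\PP}(n^{-1/2}),
\]
and the weak convergence follows. \qed

\section{Proof of Theorem~\ref{th:stat}}

We keep the notation and the conditioning of Appendix~\ref{app:upper}. Fact~\ref{fact:sum} with $q=2$ holds for any vector $z$, and $\int|z(t)|_2^2\,\diff t=\int w^2$. Hence
\[
\E\int R([\bu],z(t))^2\,\diff\bu\,\diff t\lesssim\delta^{2+2\gamma}+n^{4K_2\kappa}r^\gamma\frac{\log n}n .
\]
By the choice of $\kappa_0$ and the argument following it, \eqref{eq:expansion} also holds with $\|\cdot\|_{L_2}$ in place of the supremum.

The functions $\varphi_{\bu}$ are uniformly bounded, so, without conditioning, $\E\|(P_n-P)(w_t\varphi_{[\bu]})\|_{L_2}^2\lesssim n^{-1}\int w^2$. By the Lipschitz property of copulas and Jensen's inequality, replacing $W([\bu],t)$ by $W(\bu,t)$ costs $O(1/n)$ in $L_2$. This proves the first assertion. Under $\mathcal H_0$ we have $W=0$ and may take $\gamma=1$, which gives the bound on $\tilde T_n$.

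Suppose finally that $\mathcal H_0$ holds and $s\ge d/2$. The remainder in \eqref{eq:expansion} is then $o_{\PP}(n^{-1/2})$, and
\[
n\,\E\big\|(P_n-P)\{w_t(\varphi_{[\bu]}-\varphi_{\bu})\}\big\|_{L_2}^2\le\sup_{\bu}P(\varphi_{[\bu]}-\varphi_{\bu})^2\int w^2\to0 .
\]
Here $a_1=u_2$ and $a_2=u_1$, so $\varphi_{\bu}=(I_1-u_1)(I_2-u_2)$, and $U_1,U_2,X$ are independent. The central limit theorem in a separable Hilbert space shows that $\sqrt n\,\tilde W_n$ converges in law to $\mathbb G$ in $L_2$. The continuous mapping theorem concludes the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}

\paragraph{Auxiliary results.}
We use Le Cam's inequality in the following form. Suppose that two priors on $\mathcal P_\gamma$ are such that $W(\bu_0,t_0)$ equals $\Delta$ under the first and $-\Delta$ under the second. Let $\mathrm{TV}$ be the total variation distance between the two mixture laws of the sample. Then every estimator satisfies
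\begin{equation}\label{eq:lecam}
\sup_{P\in\mathcal P_\gamma}\PP\big(|\hat\theta_n-W(\bu_0,t_0)|\ge|\Delta|\big)\ge(1-\mathrm{TV})/2 .
\end{equation}

For a smooth function $f$ with compact support in $(0,1)^d$, let $f_A$ be its rescaling to $A\in\mathcal A_0$. If $|\beta_A|\le\epsilon h^\alpha$ for all $A$, the derivatives of order $i$ of $\sum_A\beta_Af_A$ are $O(\epsilon h^{\alpha-i})$. Consequently,
\begin{equation}\label{eq:bumps}
\sum_A\beta_Af_A\in\mathcal C^\alpha(K\epsilon),
\end{equation}
where $K$ depends only on $f$ and $\alpha$. To see this, take the Taylor polynomial of degree $\lceil\alpha\rceil-1$. Use the remainder formula when $\|x'-x\|\le h$, and bound each term separately otherwise.

A function of bounded variation has at most countably many discontinuities, so $w$ is continuous and nonzero at some point. We can therefore choose $t_0$ and a cube $Q\subset[0,1]^d$ on which $w(t_0-\cdot)$ has constant sign and is bounded away from zero.

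\paragraph{Preliminary results.}
Fix smooth functions $\zeta,\chi:\R^d\to[0,1]$ with compact support in $(0,1)^d$, such that $\chi\not\equiv0$ and $\zeta=1$ on the support of $\chi$. Fix a smooth $\phi:[0,1]\to[0,1]$ with compact support in $(0,1)$ and $\phi=1$ on $[1/4,3/4]$. For a small constant $c\in(0,1/4]$, put
\[
D=\lceil\log n\rceil,\qquad\eta=cr/D,\qquad g(y)=c\,\eta^{1+\gamma}\phi(y)\cos\{\pi(y-1/2)/\eta\}.
\]
In the next two facts, the hidden constants do not depend on $c$.

Let $A$ range over the cubes of $\mathcal A_0$ contained in $Q$. Given numbers $\theta_A\in\{0,\eta,\dots,D\eta\}$, set $\theta=\sum_A\theta_A\zeta_A$ and $\bar\chi=\sum_A\chi_A$. Let $P^\theta$ be the law under which $X$ is uniform and $\bY\in[0,1]^2$ has conditional distribution function
\[
\{y_1+\theta(x)\phi(y_1)\}\,y_2+\bar\chi(x)\,g(y_1)\,y_2(1-y_2).
\]
Its density is
\[
f_\theta(x,\by)=1+\theta(x)\phi'(y_1)+\bar\chi(x)g'(y_1)(1-2y_2).
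\]
Since $|\theta|\le cr$ and $|g'|\lesssim c\eta^\gamma$, this lies in $[1/2,3/2]$ when $c$ is small.

\begin{fact}\label{fact:model}
If $c$ is small enough, then $P^\theta\in\mathcal P_\gamma$, and under $P^\theta$
\[
W(\bu_0,t_0)=\frac c4\,\eta^{1+\gamma}\sum_A(-1)^{\theta_A/\eta}\int w(t_0-x)\chi_A(x)\,\diff x .
\]
\end{fact}

\begin{proof}
The margins are $F_1(y|x)=y+\theta(x)\phi(y)$ and $F_2(y|x)=y$. Since $\theta_A\le cr\lesssim ch^s$, condition (L$_s$) follows from \eqref{eq:bumps}. Let $G_A$ be the inverse of $y\mapsto y+\theta_A\phi(y)$. Its first two derivatives are bounded. As $\theta=\theta_A$ on the support of $\chi_A$,
\[
C(\bu|x)=u_1u_2+\sum_A\chi_A(x)\,g(G_A(u_1))\,u_2(1-u_2).
\]
Let $\gamma>0$. The first derivatives of $\bu\mapsto g(G_A(u_1))u_2(1-u_2)$ are $\lesssim c\eta^\gamma$ in modulus, and its second derivatives are $\lesssim c\eta^{\gamma-1}$. The first derivatives are therefore $\gamma$-H\"older with constant $\lesssim c$. Those of $u_1u_2$ are $\gamma$-H\"older with constant $1$, and $L\ge2$. Moreover, $c\eta^\gamma\lesssim ch^{\gamma s}$, so \eqref{eq:bumps} gives $a_j(\bu|\cdot)\in\mathcal C^{\gamma s}(L)$. Thus (C$_\gamma$) holds for small $c$.

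Finally, $G_A(1/2)=1/2-\theta_A$, and $g(1/2-\theta_A)=c\eta^{1+\gamma}(-1)^{\theta_A/\eta}$.
\end{proof}

Let $\nu_+$ give mass $2^{1-D}\binom Di$ to $i\eta$ for each even $i\in\{0,\dots,D\}$. Define $\nu_-$ in the same way with odd $i$. Both are probability measures. Their moments $\mu_m^+$ and $\mu_m^-$ agree for $m<D$, because $\sum_i(-1)^i\binom Dii^m=0$ for such $m$. For every $m$ we have $|\mu_m^+-\mu_m^-|\le(cr)^m$. Our two priors draw the $\theta_A$ independently from $\nu_+$ and from $\nu_-$, respectively.

\begin{fact}\label{fact:tv}
If $c$ is small enough, the total variation distance between the two mixture laws of the sample tends to zero.
\end{fact}

\begin{proof}
Take $P^0$, for which $\theta=0$, as the reference law. Condition on the covariates, whose law does not depend on $\theta$, and let $N_A$ be the number of them in $A$. Both mixtures are then products over the cubes, and they agree for the observations outside these cubes. In the cube $A$, the likelihood ratio of $P^\theta$ is $\prod_{i:X_i\in A}(1+\theta_AS_i)$, where
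\[
S_i=\zeta_A(X_i)\,\phi'(Y_{i1})/f_0(X_i,\bY_i).
\]
Under $P^0$ and given the covariates, the $S_i$ are independent and bounded by $K=2\sup|\phi'|$. They are centered because $\int_0^1\phi'=0$. The two mixture likelihood ratios in $A$ differ by
\[
\Xi_A=\sum_{m\ge D}(\mu_m^+-\mu_m^-)\sum_{|I|=m}\ \prod_{i\in I}S_i,
\]
where $I$ ranges over the subsets of $\{i:X_i\in A\}$. Products over different subsets are orthogonal. Also $\E\binom{N_A}m\le(nh^d)^m/m!$, and $nh^dr^2\le D$ by \eqref{eq:h}. If $ec^2K^2\le e^{-4}$, it follows that
\[
\E\,\Xi_A^2\le\sum_{m\ge D}\frac{(c^2K^2D)^m}{m!}\le\sum_{m\ge D}(ec^2K^2)^m\le2n^{-4}.
\]
Total variation is subadditive over products. Hence $\mathrm{TV}\le\frac12\sum_A\E|\Xi_A|\le h^{-d}n^{-2}\to0$.
\end{proof}

\paragraph{End of the proof.}
Fix $c$ as in Facts~\ref{fact:model} and~\ref{fact:tv}. Under the two priors, $W(\bu_0,t_0)$ takes the values $\pm\Delta$, where
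\[
\Delta=\frac c4\,\eta^{1+\gamma}\int w(t_0-x)\bar\chi(x)\,\diff x .
\]
As $n\to\infty$, $\int\bar\chi\to|Q|\int\chi>0$. By the choice of $Q$, $|\Delta|$ is at least a positive constant times $(r_n/\log n)^{1+\gamma}$. By Fact~\ref{fact:tv}, the right side of \eqref{eq:lecam} tends to $1/2$.

For the parametric term, fix a smooth nonzero $\chi^*:\R^d\to[0,1]$ supported in $Q$. Consider the two densities
\[
1\pm cn^{-1/2}\chi^*(x)(1-2y_1)(1-2y_2)\quad\text{on }[0,1]^{d+2}.
\]
Their conditional margins are uniform, and their conditional copulas are $u_1u_2\pm cn^{-1/2}\chi^*(x)u_1(1-u_1)u_2(1-u_2)$. Both laws belong to $\mathcal P_\gamma$ for large $n$, and
\[
W(\bu_0,t_0)=\pm\frac c{16\sqrt n}\int w(t_0-x)\chi^*(x)\,\diff x ,
\]
where the integral is nonzero. Each law has $\chi^2$ divergence at most $c^2/n$ from the uniform law. The two laws of the sample therefore satisfy $\mathrm{TV}\le(e^{c^2}-1)^{1/2}<1/3$, and the right side of \eqref{eq:lecam} is at least $1/3$.

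For each $n$ we use the construction that corresponds to the larger of the two terms of $\varepsilon_n(\gamma)$. In both constructions $X$ is uniform and the density lies in $[1/2,3/2]$, so the last assertion of the theorem holds as well. \qed

\end{document}
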